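# Variational Bayes Inference for Ising Model Parameters from One Snapshot Out of Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sample inference for the Ising model assumes an exact draw from the Gibbs measure, which spin dynamics can take exponential time to produce. We show that pseudo-likelihood variational Bayes does not need this assumption. The data are one configuration of a continuous-time reversible dynamics, such as heat-bath or Metropolis, with unknown initial law. The known coupling matrix has bounded absolute row sums, or bounded operator norm and squared Frobenius norm of order $n$. An explicit information scale $I_n$ must grow faster than $\log^2 n$. At every positive temperature, after $t\gg n^{3/2}$ sweeps, the variational mean estimates both parameters at rate $I_n^{-1/2}$, and sandwich-adjusted credible sets have at least nominal asymptotic coverage. Coverage is exact after a randomization that acts only when the sandwich matrix is nearly singular. For ferromagnets with bounded row sums and a monotone start, observed at a uniformly random time in $[0,t]$, it suffices that $t\gg n/\sqrt{I_n}$. This last threshold is sharp for the procedure up to a factor $\log^3 n$. In contrast, the posterior based on the exact likelihood can remain inconsistent for exponentially long.

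## 1. Introduction

The Ising model describes $n$ dependent binary variables through a coupling matrix $A_n$, an inverse temperature $\beta$ and a field $B$. In spatial statistics and image analysis, $A_n$ is usually known and the configuration is seen once. Since the normalizing constant is intractable, inference is commonly based on Besag's pseudo-likelihood [2].

The theory for one observation is well developed. Rates for $\beta$ were obtained in [3, 4], and joint estimation of $(\beta,B)$ was studied in [5, 6]. Studentized limit theorems are due to Comets and Janžura [7] on lattices and to Deb [8] under bounded row sums. Efficiency on inhomogeneous random graphs is treated in [9]. Kim, Bhattacharya and Maiti [1] introduced the variational Bayes procedure that we analyze.

All of these results assume an exact draw from the Gibbs measure. At low temperature this is a strong assumption. Local dynamics may need exponential time to mix, and for some antiferromagnets no efficient sampler exists unless NP = RP [10]. The difficulty is visible in [1]. Its simulated data come from $10^6$ Metropolis steps started at a random configuration, with $\beta$ as large as $1.2$, and nothing certifies that these runs have mixed. We ask whether equilibrium is needed at all.

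The closest work concerns many observations. Jayakumar, Lokhov, Misra and Vuffray [12] showed that pseudo-likelihood learns a model from independent samples of a strongly metastable law, and noted that maximum likelihood does not. Quantum analogues appear in [14, 15]. Liu, Mohanty, Raghavendra, Rajaraman and Wu [11] showed that a reversible chain has small entropy production at a random time. We know of no earlier rate or coverage guarantee for a single snapshot of a chain that has not mixed.

*Methodological Contribution:* We keep the prior and both variational families of [1], and replace the variational covariance by a sandwich matrix. Such adjustments are standard for composite likelihoods [16]. Ours is a matrix form of the studentization in [8], and it costs time linear in the number of vertices and edges. The procedure uses no information about the age of the system, its initial law or its update rule.

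*Theoretical Contribution:* Under the two assumptions on $A_n$ in Section 3, we show that a single index $\Delta_n$ controls inference. It measures how far the one-site conditional means of the data are from those of the model. The estimation error is $O_P((1+\Delta_n)/\sqrt{I_n})$ whenever $\Delta_n=o(\sqrt{I_n})$, and the adjusted credible sets are valid whenever $\Delta_n\to0$. We then show that the dynamics makes $\Delta_n$ small in polynomial time from every start, even at a deterministic time. The assumptions allow lattices, regular graphs of degree $o(n/\log^2 n)$ and the Sherrington–Kirkpatrick model.

Three ideas are borrowed. The passage from approximate stationarity to small entropy production follows [11, 13]. The deterministic-time bound rests on a theorem of Liskevich and Perelmuter [17]. The preservation of monotone densities is used as in [18].

Section 2 describes the data and the procedure, and Section 3 states the main results. Section 4 gives two examples, and the proofs are in the Appendix.

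## 2. Model and methods

### 2.1. Ising model

Let $A=A_n$ be a known symmetric $n\times n$ matrix with zero diagonal and entries of either sign. For $\theta=(\beta,B)$ and $x\in\{-1,1\}^n$, put
$$
\mathbb P_\theta(x)=\frac1{Z_n(\theta)}\exp\Big(\frac\beta2x^\top Ax+BM(x)\Big),\qquad M(x)=\sum_i x_i .
$$
The true parameter $\theta_0=(\beta_0,B_0)$ is fixed, with $\beta_0>0$ and $B_0\in\mathbb R$. Write $\mu=\mathbb P_{\theta_0}$ and
$$
m=Ax,\qquad b_i(\theta)=\tanh(\beta m_i+B),\qquad s_i(\theta)=1-b_i(\theta)^2 .
$$
An omitted argument is $\theta_0$. For $\zeta\in\mathbb R^n$, let $\bar\zeta$ be the average of its entries and $\zeta^\circ=\zeta-\bar\zeta\mathbf 1$. Let $x^i$ be $x$ with spin $i$ flipped, and set
$$
\partial_ig(x)=\tfrac12x_i\big(g(x)-g(x^i)\big).
$$

### 2.2. Observed data

An *admissible dynamics* is a continuous-time Markov chain $(X_t)$ that is reversible for $\mu$ and flips spin $i$ at rate at least $(1-x_ib_i)/2$. Additional moves are allowed, and the initial law is arbitrary. The heat-bath and Metropolis dynamics are admissible, with one unit of time being one sweep. In particular, the sampler of [1] run for a Poisson$(nt)$ number of steps is the Metropolis dynamics at time $t$.

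We observe one configuration $X$. It has *fixed age* $t$ if $X=X_t$. It has *random age* $t$ if $X=X_U$, where $U$ is independent and uniform on $[0,t]$.

The *monotone case* means that:

- $A$ has nonnegative entries and bounded row sums;
- the dynamics is heat-bath or Metropolis;
- the initial law has an increasing or a decreasing density with respect to $\mu$.

Starting with all spins equal is an example.

### 2.3. Pseudo-likelihood

The pseudo-likelihood is $L(\theta)=\prod_i(1+x_ib_i(\theta))/2$. With $v_i=(m_i,1)^\top$, the score and negative Hessian of $\log L$ are
$$
W(\theta)=\sum_iv_i\,(x_i-b_i(\theta)),\qquad H(\theta)=\sum_is_i(\theta)\,v_iv_i^\top .
$$
Let $\hat\theta$ maximize $L$ over $\mathbb R^2$. We also need
$$
J(\theta)=\operatorname{sym}\sum_is_i(\theta)\,v_i\,(\partial_iW(\theta))^\top ,
$$
where sym takes the symmetric part of a matrix.

### 2.4. Bayesian formulation and variational inference

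Under the prior, $\xi=(\log\beta,B)$ is standard bivariate normal. The pseudo-posterior is proportional to $L$ times the prior. The family $\mathcal Q^{\rm BN}$ consists of the laws under which $\xi$ is nondegenerate normal. The mean-field family $\mathcal Q^{\rm MF}$ also requires independent coordinates.

For either family, let $Q^*$ minimize the Kullback–Leibler divergence to the pseudo-posterior, and put $\bar\theta=\mathbb E_{Q^*}\theta$. A minimizer exists because $L\le1$ and the divergence to the prior has compact sublevel sets. Our results concern this minimizer, which [1] approximates by the algorithm of [19].

Fix any $\delta>0$, and evaluate $H$ and $J$ at $\bar\theta$. Raise the eigenvalues of $H^{-1/2}JH^{-1/2}$ that lie below $\delta$ up to $\delta$, and call the result $H^{-1/2}J_\delta H^{-1/2}$. The *adjusted variational posterior* is
$$
N(\bar\theta,\Sigma),\qquad \Sigma=H^{-1}J_\delta H^{-1}.
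$$
Its credible sets of level $1-\alpha$ are the ellipse
$$
\{\theta:(\theta-\bar\theta)^\top\Sigma^{-1}(\theta-\bar\theta)\le\chi^2_{2,1-\alpha}\}
$$
and, for a nonzero $e\in\mathbb R^2$, the interval $e^\top\bar\theta\pm z_{\alpha/2}\sqrt{e^\top\Sigma e}$ for $e^\top\theta$.

## 3. Main Theoretical Results

**Assumption 1 (Bounded couplings).** For a constant $\gamma$, one of the following holds for all $n$:

- (a) $\max_i\sum_k|A_{ik}|\le\gamma$;
- (b) $\|A\|_{\rm op}\le\gamma$ and $\|A\|_F^2\ge n/\gamma$.

**Assumption 2 (Growing information).** The quantity
$$
I_n=\|A\|_F^2+B_0^2\,\|(A\mathbf 1)^\circ\|^2
$$
satisfies $I_n/\log^2n\to\infty$.

The scaled adjacency matrix of a $d$-regular graph satisfies 1(a), with $I_n=n/d$. Sherrington–Kirkpatrick couplings satisfy 1(b) with probability tending to one, with $I_n\asymp n$.

These assumptions differ from those of [1], whose results we do not use. As stated there, Assumptions 1 and 2(i) force the empirical variance of the row sums to vanish, which Assumption 3 excludes.

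Let $\rho$ be the law of $X$. From now on, $\mathbb E$ and $P$ refer to $\rho$. Put $\tau_i=\mathbb E[X_i\mid X_k,\,k\ne i]$ and
$$
D_1=\sum_i\mathbb E|\tau_i-b_i|,\qquad D_2=\sum_i\mathbb E(\tau_i-b_i)^2 .
$$
Define
$$
\Delta_n=\begin{cases}\min\{\sqrt{D_2},\,D_1/\sqrt{I_n}\}&\text{under 1(a)},\\ \sqrt{D_2}&\text{under 1(b)}.\end{cases}
$$
An exact sample has $\Delta_n=0$. The first two theorems apply to any sequence of laws $\rho$ and to either variational family.

**Theorem 3.1 (Contraction).** *Suppose Assumptions 1 and 2 hold and $\Delta_n=o(\sqrt{I_n})$. Then $\hat\theta$ exists and is unique with probability tending to one, and*
$$
\|\hat\theta-\theta_0\|=O_P\Big(\frac{1+\Delta_n}{\sqrt{I_n}}\Big),\qquad \|\bar\theta-\hat\theta\|=O_P\Big(\frac{\log n}{I_n}\Big),
$$
$$
\mathbb E_{Q^*}\|\theta-\theta_0\|=O_P\Big(\frac{\sqrt{\log n}+\Delta_n}{\sqrt{I_n}}\Big).
$$

**Theorem 3.2 (Coverage).** *Suppose Assumptions 1 and 2 hold and $\Delta_n\to0$.*

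1. *The ellipse and each interval have diameter $O_P(I_n^{-1/2})$ and limiting coverage at least $1-\alpha$.*
2. *If their center $\bar\theta$ is shifted by a $N(0,H^{-1}(J_\delta-J)H^{-1})$ vector drawn given $X$, their coverage tends to exactly $1-\alpha$.*

The shift is zero on the observable event $J\succeq\delta H$. Hence the unshifted sets are asymptotically exact whenever this event has probability tending to one.

**Theorem 3.3 (Local equilibrium).** *Let $n\ge3$ and $R=\log(1/\min_x\mu(x))$. Put $\eta=2\sqrt R/t$ for fixed age $t$, and $\eta=2/t$ for random age $t$. For every admissible dynamics and every initial law,*
$$
D_2\le(R+1)\eta+4n2^{-n}.
$$
*In the monotone case, also $D_1\le n\eta$.*

Assumption 1 gives $R\le n(\log2+\beta_0\gamma+2|B_0|)$. Substituting this bound yields our main conclusion.

**Corollary 3.4 (Inference without mixing).** *Under Assumptions 1 and 2, the following ages suffice for every $\theta_0$.*

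| Data | Theorem 3.1 applies if | Theorem 3.2 applies if |
|---|---|---|
| any admissible dynamics and start, fixed age | $t\gg n^{3/2}/I_n$ | $t\gg n^{3/2}$ |
| any admissible dynamics and start, random age | $t\gg n/I_n$ | $t\gg n$ |
| monotone case, fixed age | $t\gg n^{3/2}/I_n$ | $t\gg n^{3/2}/\sqrt{I_n}$ |
| monotone case, random age | $t\gg n/I_n$ | $t\gg n/\sqrt{I_n}$ |

For example, suppose $I_n\asymp n$ in the monotone case with random age $t\to\infty$. Then $\|\bar\theta-\theta_0\|=O_P(n^{-1/2}+t^{-1})$.

The law $\rho$ may mix many phases, so $H$ need not concentrate. Its two eigenvalues may also have different orders. We therefore standardize with a matrix that depends on the configuration. Put
$$
y=A(x-b),\qquad r^2=\|m^\circ\|^2+\|y\|^2+I_n,\qquad \Lambda=\begin{pmatrix}1/r&-\bar m/r\\0&1/\sqrt n\end{pmatrix},
$$
and define
$$
w=\Lambda W,\quad h=\Lambda H\Lambda^\top,\quad j=\Lambda J\Lambda^\top,\quad \nu=\frac{\Lambda e}{\|\Lambda e\|},\quad u(\theta)=\Lambda^{-\top}(\theta-\theta_0).
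$$
Here $W,H,J$ are evaluated at $\theta_0$.

Theorems 3.1 and 3.2 follow from three lemmas, each under Assumptions 1 and 2. The symbol $\lesssim$ hides constants depending only on $\gamma$ and $\theta_0$, and $n$ is taken large.

**Lemma 3.5.** *We have $\mathbb E\|w\|\lesssim1+\Delta_n$, and $\|h\|+\|j\|\lesssim1$ for every $x$. If $\Delta_n\to0$, then in every subsequential weak limit of $(w,h,j,\nu)$, the matrix $j$ is positive semidefinite and $w$ is $N(0,j)$ given $(h,j,\nu)$.*

**Lemma 3.6.** *If $\Delta_n=o(\sqrt{I_n})$, then $1/\lambda_{\min}(h)=O_P(1)$.*

**Lemma 3.7.** *Fix $\kappa>0$ and a sequence $\epsilon_n\to0$. For every $x$ with $\lambda_{\min}(h)\ge\kappa$ and $\|w\|\le\epsilon_n\sqrt{I_n}$, the maximizer $\hat\theta$ exists and is unique. With $\hat u=u(\hat\theta)$, and constants that also depend on $\kappa$,*
$$
\|\hat u-h^{-1}w\|\lesssim\frac{\|w\|^2}{\sqrt{I_n}},\qquad \mathbb E_{Q^*}\|u(\theta)-\hat u\|^2\lesssim\log n,\qquad\|u(\bar\theta)-\hat u\|\lesssim\frac{\log n}{\sqrt{I_n}} .
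$$

**Sketch of proof.** The Gibbs measure satisfies a discrete integration by parts formula. Under $\rho$ the formula holds with an error controlled by $\Delta_n$, however far $\rho$ is from $\mu$. The matrices $h$ and $j$ vary so slowly under spin flips that the formula treats them as constants. It then becomes Stein's characterization of $N(0,j)$, which gives Lemma 3.5. The same formula forces the local fields to fluctuate, which gives Lemma 3.6. Lemma 3.7 is deterministic and follows from the first-order conditions for $Q^*$.

## 4. Examples

### 4.1. Failure of the exact likelihood

The pseudo-likelihood is often regarded as a computational compromise. Out of equilibrium it can succeed where the likelihood fails.

**Proposition 4.1.** *Let $A$ be the scaled adjacency matrix of a regular graph, with second largest eigenvalue at most a constant $\lambda<1$. Let $B_0>0$ and $\beta_0>3(\log2+B_0)/(1-\lambda)$. Start the heat-bath or Metropolis dynamics from $-\mathbf 1$. There is $c>0$ such that, at any fixed or random age $t\le e^{cn}$, the posterior formed from the prior of Section 2.4 and the exact likelihood satisfies*
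$$
\Pi_{\rm exact}(B\ge B_0/2\mid X)\le e^{-B_0n/2}
$$
*with probability tending to one.*

If the degree is $o(n/\log^2n)$ and $t\gg n^{3/2}$, Corollary 3.4 gives consistent estimates and valid credible sets from the same data.

### 4.2. Sharpness in the monotone case

**Proposition 4.2.** *Let $\beta_0>1$ and $B_0=0$. Along a sequence of sizes $n$, there are monotone instances satisfying Assumptions 1(a) and 2, with random ages*
$$
t\gtrsim\frac{n}{\sqrt{I_n}\,\log^3n},
$$
*such that $\sqrt{I_n}\,\|\bar\theta-\theta_0\|\to\infty$ in probability. The coverage of the credible ellipse tends to zero.*

## 5. Conclusion

Under Assumptions 1 and 2, pseudo-likelihood variational Bayes needs only local equilibrium. Admissible dynamics reach this state in polynomial time at every positive temperature, regardless of their mixing time.

We have shown sharpness, up to logarithms, only for the last coverage threshold in Corollary 3.4, and only for this procedure. We do not know whether the other thresholds can be lowered, or whether a different estimator can use younger data.

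## Appendix A

### A.1. Preliminary notation and lemmas

Write $I=I_n$, $F=\|A\|_F^2$ and $S=\operatorname{diag}(s)$, and let $A_i$ be column $i$ of $A$. Assumption 1 gives
$$
\|A\|_{\rm op}\le\gamma,\quad\|A_i\|\le\gamma,\quad|\bar m|\le\gamma,\quad\sqrt I\le r\lesssim\sqrt n .
$$
Hence $\|\Lambda\|\lesssim I^{-1/2}$ and $\|\Lambda^{-1}\|\lesssim\sqrt n$.

The matrix $(A_{ik}^2)$ has row and column sums at most $\gamma^2$. Therefore any matrix with entries $O(A_{ik}^2)$ has operator norm $\lesssim1$ and Frobenius norm $\lesssim\sqrt F$.

For a vector-valued function $\zeta$ of $x$, let $\partial\zeta$ be the matrix with columns $\partial_i\zeta$. Call $\zeta:\{-1,1\}^n\to\mathbb R^n$ *regular* if $\|\partial\zeta\|_{\rm op}\lesssim1$ and $\|\partial\zeta\|_F\lesssim\sqrt I$ for every $x$.

**Lemma A.1.**

1. *If $\varphi'$ and $\varphi''$ are bounded, the vector $\varphi(m)=(\varphi(m_k))_k$ is regular. So is $y$. For these vectors the Frobenius bound holds with $\sqrt F$.*
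2. *Regularity is preserved by sums and by fixed matrices of bounded operator norm. If $\zeta$ is regular and $\|\zeta\|\lesssim\sqrt n$, then $\bar m\zeta$ is regular.*
3. *For regular $\zeta,\zeta'$, we have $\|\partial\langle\zeta,\zeta'\rangle\|\lesssim\|\zeta\|+\|\zeta'\|+\|\partial\zeta\|_F$.*

*Proof.* Since $\partial m=A$, Taylor's formula gives $\partial_i\varphi(m_k)=\varphi'(m_k)A_{ki}+O(A_{ki}^2)$. Also $\partial y=A(\mathrm{Id}-\partial b)$. This proves part 1.

For part 2, use $\partial_i(\bar m\zeta)=\bar m(x^i)\partial_i\zeta+\zeta\,\partial_i\bar m$ and $\|\partial\bar m\|\le\gamma/\sqrt n$. For part 3, use
$$
\partial_i\langle\zeta,\zeta'\rangle=\langle\partial_i\zeta,\zeta'\rangle+\langle\zeta,\partial_i\zeta'\rangle-2x_i\langle\partial_i\zeta,\partial_i\zeta'\rangle.\qquad\square
$$

Set $z_i=\Lambda v_i=(m_i^\circ/r,\,1/\sqrt n)^\top$ and $q_i=\Lambda\,\partial_iW$. Then
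$$
w=\sum_iz_i(x_i-b_i),\qquad h=\sum_is_iz_iz_i^\top,\qquad j=\operatorname{sym}\sum_is_iz_iq_i^\top,\qquad \sum_iz_iz_i^\top\preceq\mathrm{Id}.
$$
Let $\varepsilon_i=\|\Lambda(x^i)\Lambda(x)^{-1}-\mathrm{Id}\|$ and $Y=(h,j,\nu)$.

**Lemma A.2.** *For every $x$,*
$$
\sum_i\|q_i\|^2\lesssim1,\qquad\sum_i\varepsilon_i^2\lesssim\frac1I,\qquad\sum_i\|\partial_iY\|^2\lesssim\frac1I,\qquad\max_is_i\|z_i\|\lesssim\frac1{\sqrt I}.
$$
*Under Assumption 1(a), also $\max_i\|z_i\|\lesssim I^{-1/2}$.*

*Proof.* Let $\varphi_2(a)=\tanh(\beta_0a+B_0)$ and $\varphi_1(a)=a\varphi_2(a)$. Their derivatives of orders one to four are bounded, and
$$
W_1=x^\top Ax-\sum_k\varphi_1(m_k),\qquad W_2=M-\sum_k\varphi_2(m_k).
$$
For $p=1,2$, Taylor's formula gives $\partial_i\sum_k\varphi_p(m_k)=(A\varphi_p'(m))_i+\varrho^p_i$, where
$$
\varrho^p_i=-2x_i\sum_kA_{ik}^2\int_0^1(1-\sigma)\,\varphi_p''(m_k-2\sigma x_iA_{ik})\,d\sigma .
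$$
Thus $\|\varrho^p\|\lesssim\sqrt F$. Expanding once more,
$$
\partial_l\varrho^p_i=\sum_kG_{ik}A_{kl}+O\Big(\sum_kA_{ik}^2A_{kl}^2\Big)+O(\|A_i\|^2)\,1_{\{l=i\}},
$$
for a matrix with entries $G_{ik}=O(A_{ik}^2)$. Hence $\varrho^p$ is regular.

By Lemma A.1, the vectors $c^p=(\partial_iW_p)_i$ and $c^1-\bar mc^2$ are regular. Explicitly,
$$
c^2=\mathbf 1-\beta_0As-\varrho^2,\qquad c^1-\bar mc^2=m^\circ+y-\beta_0ASm^\circ-\varrho^1+\bar m\varrho^2. \tag{A.1}
$$
Their norms are $\lesssim\sqrt n$ and $\lesssim r$, respectively. Since $q_i=((c^1_i-\bar mc_i^2)/r,\ c_i^2/\sqrt n)^\top$, the first bound follows.

Lemma A.1(3) gives $\|\partial(r^2)\|\lesssim r$. So $\|\partial r\|\lesssim1$ and $r(x^i)\asymp r(x)$. Multiplying the two triangular matrices gives
$$
\varepsilon_i\lesssim\frac{|\partial_ir|+\sqrt n\,|\partial_i\bar m|}{\sqrt I},
$$
which proves the second bound. Moreover, $\|\nu(x^i)-\nu(x)\|\le2\varepsilon_i$.

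The vectors $s$ and $Sm^\circ=Sm-\bar ms$ are regular. Put $r_1=r$ and $r_2=\sqrt n$. Each entry of $h$ and of $\sum_i s_iz_iq_i^\top$ then has the form $\langle\zeta,\zeta'\rangle/(r_pr_{p'})$, where $\zeta,\zeta'$ are regular, $\|\zeta\|\lesssim r_p$ and $\|\zeta'\|\lesssim r_{p'}$. By Lemma A.1(3), its vector of differences has norm
$$
\lesssim\frac{r_p+r_{p'}}{r_pr_{p'}}+\frac1r\lesssim I^{-1/2}.
$$
This proves the third bound. The last two follow because $s_i|m_i|\lesssim1$ always, and $|m_i|\le\gamma$ under 1(a). $\square$

**Lemma A.3 (Approximate integration by parts).** *For $g:\{-1,1\}^n\to\mathbb R^n$, put $g_i^*=\max\{|g_i(x)|,|g_i(x^i)|\}$. Then*
$$
\Big|\mathbb E\langle g,x-b\rangle-\mathbb E\sum_is_i\partial_ig_i\Big|\le\min\Big\{\Big(D_2\,\mathbb E\sum_i(g_i^*)^2\Big)^{1/2},\ D_1\max_{i,x}g_i^*\Big\}.
$$

*Proof.* Write $g_i=a_i+x_i\partial_ig_i$, where $a_i$ and $\partial_ig_i$ do not depend on $x_i$. Then
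$$
(x_i-b_i)g_i-s_i\partial_ig_i=(x_i-b_i)(a_i-b_i\partial_ig_i).
$$
The last factor does not depend on $x_i$, and its absolute value is at most $g_i^*$. Conditioning on the other spins therefore replaces $x_i$ by $\tau_i$. Sum over $i$ and apply Hölder's inequality. $\square$

### A.2. Proof of Lemma 3.5

The bounds on $h$ and $j$ follow from Lemma A.2.

Let $a\in\mathbb R^2$ be a unit vector. Let $G=\phi(w,Y)$, where $\phi$ and its first two derivatives are bounded. Apply Lemma A.3 to $g_i=(a^\top z_i)G$.

Since $v_i$ does not depend on $x_i$, we have $\|z_i(x^i)-z_i(x)\|\le\varepsilon_i\|z_i\|$. Together with Lemma A.2, this shows that the error in Lemma A.3 is $O(\Delta_n)$. It also gives $\sum_i\|\partial_iz_i\|\lesssim I^{-1/2}$.

Next,
$$
w(x^i)=\Lambda(x^i)\Lambda(x)^{-1}(w-2x_iq_i).
$$
Taylor's formula therefore yields
$$
\partial_iG=q_i^\top\nabla_w\phi+O\big(\|q_i\|^2+\varepsilon_i(1+\|w\|)+\|\partial_iY\|\big).
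$$
Insert this into $\partial_ig_i=(a^\top z_i)\partial_iG+G(x^i)\,a^\top\partial_iz_i$. Bound the term with $\|q_i\|^2$ using $\max_i s_i\|z_i\|$, and the other errors by Cauchy–Schwarz. Lemma A.2 gives
$$
\mathbb E[(a^\top w)\phi]=\mathbb E\sum_is_i(a^\top z_i)\,q_i^\top\nabla_w\phi+O\Big(\Delta_n+\frac{1+\mathbb E\|w\|}{\sqrt I}\Big). \tag{A.2}
$$

Take $\phi=a^\top w/\sqrt{1+\|w\|^2}$ and sum over the two coordinate vectors $a$. This gives
$$
\mathbb E\|w\|\lesssim1+\Delta_n+I^{-1/2}\,\mathbb E\|w\|,
$$
and the first claim follows.

Now suppose $\Delta_n\to0$, and pass to a weakly convergent subsequence. Put $T=a^\top w$. Take $\phi=f(T)\psi(Y)$, with $f$ and $\psi$ smooth and compactly supported. In the limit, (A.2) becomes
$$
\mathbb E[Tf(T)\psi(Y)]=\mathbb E[(a^\top ja)f'(T)\psi(Y)].
$$
Fatou's lemma gives $\mathbb E|T|<\infty$. By approximation, the identity extends to $f(T)=e^{\mathrm i\lambda T}$ and to bounded measurable $\psi$.

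Thus $\chi(\lambda)=\mathbb E[e^{\mathrm i\lambda T}\mid Y]$ satisfies $\chi'=-\lambda(a^\top ja)\chi$ and $\chi(0)=1$. Hence $\chi(\lambda)=\exp(-\lambda^2a^\top ja/2)$, and $|\chi|\le1$ forces $a^\top ja\ge0$. Letting $a$ range over a countable dense set of unit vectors completes the proof. $\square$

### A.3. Proof of Lemma 3.6

Since $D_2\le2D_1$, the hypothesis implies $D_2=o(I)$. By passing to subsequences, we may assume that either $F\asymp I$ or $F=o(I)$.

**Step 1: the size of $y$.** Apply Lemma A.3 to $g=Ay$, for which $\langle g,x-b\rangle=\|y\|^2$. We have
$$
\sum_k|\partial_kg_k|\le\|A\|_F\|\partial y\|_F\lesssim F,\qquad\sum_k(g_k^*)^2\lesssim\|y\|^2+F .
$$
So $\mathbb E\|y\|^2\lesssim F+\sqrt{D_2(\mathbb E\|y\|^2+F)}$, which gives
$$
\mathbb E\|y\|^2\lesssim F+D_2. \tag{A.3}
$$
In particular, $r^2\le\|m^\circ\|^2+O_P(I)$.

**Step 2: $b$ fluctuates when $F\asymp I$.** Fix $\epsilon\in(0,1)$, and put
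$$
\omega^2=\|b^\circ\|^2+\epsilon F,\qquad g=Ab^\circ/\omega .
$$
Then $\langle g,x-b\rangle\le\|y\|$. Lemma A.1 gives $\omega(x^k)\asymp\omega(x)$ and $\|\partial(\omega^2)\|\lesssim\omega/\sqrt\epsilon$. It also gives $\sum_k(g_k^*)^2\lesssim1/\epsilon$. Moreover,
$$
\partial_kg_k=\frac{\sum_iA_{ik}\partial_kb_i-(A\mathbf 1)_k\,\partial_k\bar b}{\omega(x^k)}+(Ab^\circ)_k\,\partial_k(1/\omega).
$$
The terms containing $\partial_k\bar b$ and $\partial_k(1/\omega)$ have total absolute value $\lesssim1/(\sqrt\epsilon\,\omega)$.

Every product $A_{ik}\partial_kb_i$ is nonnegative. Call a site $i$ *good* if $|m_i|\le K$. When $i$ and $k$ are both good, $s_kA_{ik}\partial_kb_i\ge c_KA_{ik}^2$ for some $c_K>0$.

Under 1(a), all sites are good with $K=\gamma$. Under 1(b), at most $\gamma^2n/K^2$ sites are bad. For a large constant $K$, their rows and columns contribute at most $F/2$ to $\sum A_{ik}^2$. In both cases $\sum_ks_k\partial_kg_k\gtrsim F/\omega$ for large $n$.

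Lemma A.3 and (A.3) now give
$$
\mathbb E[F/\omega]\lesssim\sqrt{F+D_2}+\sqrt{D_2/\epsilon}.
$$
By Markov's inequality,
$$
\limsup_nP(\|b^\circ\|^2\le\epsilon F)\lesssim\sqrt\epsilon. \tag{A.4}
$$

**Step 3: conclusion under 1(a).** Here $s_i\gtrsim1$, so $\lambda_{\min}(h)\gtrsim\|m^\circ\|^2/r^2$. It suffices to show that $I/\|m^\circ\|^2=O_P(1)$. If $F\asymp I$, this follows from (A.4) and $\|b^\circ\|\le\beta_0\|m^\circ\|$.

If $F=o(I)$, then $B_0\ne0$. Put $a=\tanh(\beta_0\bar m+B_0)$ and $N=\|m^\circ\|+\|y\|$. From $m=Ab+y$ and $\|b-a\mathbf 1\|\le\beta_0\|m^\circ\|$, we obtain $\|\bar m\mathbf 1-aA\mathbf 1\|\lesssim N$. Consequently,
$$
|a|\,\|(A\mathbf 1)^\circ\|\lesssim N,\qquad|\bar m|\lesssim|a|+N/\sqrt n .
$$
Since $B_0=\operatorname{artanh}a-\beta_0\bar m\neq0$, either $|a|\gtrsim1$ or $N\gtrsim\sqrt n$. In both cases $N\gtrsim\|(A\mathbf 1)^\circ\|\asymp\sqrt I$. Finally, $\|y\|=o_P(\sqrt I)$ by (A.3), and the claim follows.

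**Step 4: conclusion under 1(b).** Here $F\asymp I\asymp n$. Suppose $\|b^\circ\|^2>\epsilon F$. Choose $K=K(\epsilon)$ so that at most $\min\{\epsilon F/8,n/2\}$ sites are bad. For every real $c$,
$$
\beta_0^2\sum_{i\ \rm good}(m_i-c)^2\ge\sum_{i\ \rm good}\big(b_i-\tanh(\beta_0c+B_0)\big)^2\ge\epsilon F/2 .
$$
Thus $\sum_{i\ \rm good}v_iv_i^\top$ has determinant $\gtrsim\epsilon n^2$ and trace $\lesssim n$. On good sites $s_i$ is bounded below, so $\lambda_{\min}(H)\ge c_\epsilon n$ for some $c_\epsilon>0$. Since $\|\Lambda^{-1}\|\lesssim\sqrt n$, we get $\lambda_{\min}(h)\gtrsim c_\epsilon$. Now apply (A.4). $\square$

### A.4. Proof of Lemma 3.7

**The maximizer.** Put $\ell(u)=\log L(\theta_0+\Lambda^\top u)$. Then $\nabla\ell(0)=w$, and the negative Hessian
$$
h(u)=\sum_is_i(\theta_0+\Lambda^\top u)\,z_iz_i^\top
$$
lies between $0$ and $\mathrm{Id}$.

For $\theta$ near $\theta_0$, the gradient of $s_i(\theta)$ is bounded uniformly in $m_i$. Also $0\le s_i\le1$ everywhere. So for a small constant $c$,
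$$
\|h(u)-h(u')\|\lesssim\|u-u'\|/\sqrt I\qquad\text{whenever }\|u'\|\le c\sqrt I. \tag{A.5}
$$
After decreasing $c$, we have $h(u)\succeq(\kappa/2)\mathrm{Id}$ on this ball. By concavity, $\ell$ has a unique maximizer $\hat u$, and $\|\hat u\|\le2\|w\|/\kappa$. Expanding $\nabla\ell(\hat u)=0$ with (A.5) gives the first estimate.

Write $\tilde u=u-\hat u$ and $\Phi(\tilde u)=\ell(\hat u)-\ell(u)$. Convexity and (A.5) give
$$
\min\{\|\tilde u\|^2,\sqrt I\|\tilde u\|\}\lesssim\Phi\le\|\tilde u\|^2,\qquad\|\nabla\Phi\|\le\|\tilde u\|,\qquad\|\nabla\Phi-h(\hat u)\tilde u\|\lesssim\frac{\|\tilde u\|^2}{\sqrt I}. \tag{A.6}
$$

**The second moment.** For the rest of this proof, expectations and $L^p$ norms are taken under $Q^*$. This law minimizes $\mathbb E_Q\Phi+{\rm KL}(Q,\text{prior})$.

Compare it with the mean-field law under which $\xi$ has mean $(\log\hat\beta,\hat B)$ and both variances $1/n$. That law has objective $O(\log n)$. Hence $\mathbb E\Phi\lesssim\log n$, and (A.6) gives $\mathbb E\|\tilde u\|\lesssim\sqrt{\log n}$. So $Q^*$ concentrates near $\theta_0$. In particular, the mean of $\xi$ is bounded and its variances are at most one.

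Let $\sigma^2=\operatorname{Var}\xi_1$. Each coordinate of $\tilde u$ is a linear combination of the orthogonal variables
$$
1,\qquad N_1,\qquad N_2,\qquad\sigma^{-2}\big(e^{\sigma N_1}-e^{\sigma^2/2}(1+\sigma N_1)\big),
$$
where $N_1,N_2$ are independent standard normals. For $0<\sigma\le1$, these variables have $L^2$ norms bounded below and $L^4$ norms bounded above.

The $L^4$ and $L^2$ norms are therefore uniformly equivalent on their span. By Hölder's inequality, so are the $L^2$ and $L^1$ norms. Thus $\mathbb E\|\tilde u\|^2\lesssim\log n$.

**The mean.** Let $\Phi_1,\Phi_2$ be the partial derivatives of $\Phi$. Since
$$
\tilde u_1=r(\beta-\hat\beta),\qquad\tilde u_2=\sqrt n\,\big(B-\hat B+\bar m(\beta-\hat\beta)\big),
$$
we have $\partial_B\Phi=\sqrt n\,\Phi_2$ and $\partial_\beta\Phi=r\Phi_1+\bar m\sqrt n\,\Phi_2$.

Let $\mathcal A$ consist of the constants for $\mathcal Q^{\rm MF}$, and of the affine functions of $\xi_1$ for $\mathcal Q^{\rm BN}$. The maps $B\mapsto B+\epsilon p$, for $p\in\mathcal A$, and $\xi_1\mapsto\xi_1+\epsilon$ preserve the family and the entropy of $\xi$. Differentiating the objective at $\epsilon=0$ gives
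$$
\sqrt n\,\mathbb E[p\Phi_2]=-\mathbb E[pB],\qquad r\,\mathbb E[\beta\Phi_1]+\bar m\sqrt n\,\mathbb E[\beta\Phi_2]=-\mathbb E\xi_1. \tag{A.7}
$$
Taking $p=1$ shows that $|\mathbb E\Phi_2|\lesssim n^{-1/2}$.

Next let $p$ be the $L^2$ projection of $\beta$ onto $\mathcal A$. In both families, $\beta-p$ is orthogonal to $1$, $p$ and $B$. Pairing it with $\tilde u_2$ gives $|\bar m|\sqrt n\,\|\beta-p\|_2\le\|\tilde u_2\|_2$. Therefore (A.6) and (A.7) imply
$$
r\,|\mathbb E[\beta\Phi_1]|\lesssim1+|\bar m|\sqrt n\,\|\beta-p\|_2\,\|\Phi_2\|_2\lesssim\log n .
$$
Since $\mathbb E[\beta\Phi_1]=\hat\beta\,\mathbb E\Phi_1+\mathbb E[\tilde u_1\Phi_1]/r$, we obtain $\|\mathbb E\nabla\Phi\|\lesssim(\log n)/\sqrt I$. The last inequality in (A.6) now gives $\|\mathbb E\tilde u\|\lesssim(\log n)/\sqrt I$. As $u$ is affine in $\theta$, we have $\mathbb E\tilde u=u(\bar\theta)-\hat u$. $\square$

## Appendix B

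### B.1. Proofs of Theorems 3.1 and 3.2

By Lemmas 3.5 and 3.6, the hypotheses of Lemma 3.7 hold with arbitrarily high probability for suitable $\kappa$ and $\epsilon_n$. Theorem 3.1 follows because $\|w\|=O_P(1+\Delta_n)$ and $\|\Lambda\|\lesssim I^{-1/2}$.

We next replace $\theta_0$ by $\bar\theta$ in $H$ and $J$, keeping $\Lambda$ unchanged. Formula (A.1) holds at any $\theta$, with $y(\theta)=A(x-b(\theta))$. Since $v_i^\top(\theta-\theta_0)=z_i^\top u(\theta)$,
$$
\|y(\theta)-y\|\le\gamma\|u(\theta)\| .
$$
Near $\theta_0$ we also have
$$
\|S(\theta)-S\|_{\rm op}\lesssim\|\theta-\theta_0\|,\qquad\|\varrho^p(\theta)-\varrho^p\|\lesssim\sqrt F\,\|\theta-\theta_0\|.
$$
Hence, under the hypotheses of Theorem 3.1,
$$
\|\Lambda H(\bar\theta)\Lambda^\top-h\|+\|\Lambda J(\bar\theta)\Lambda^\top-j\|=O_P\big(\|u(\bar\theta)\|/\sqrt I\big)=o_P(1).
$$
The construction of $J_\delta$ from $(H,J)$ is continuous and commutes with congruence. Let $j_\delta$ be the result of applying it to $(h,j)$. Then
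$$
\Sigma=\Lambda^\top\big(h^{-1}j_\delta h^{-1}+o_P(1)\big)\Lambda,\qquad\|\Sigma\|=O_P(1/I). \tag{B.1}
$$

Now let $\Delta_n\to0$. Lemma 3.7 and Assumption 2 give $\bar\theta-\theta_0=\Lambda^\top(h^{-1}w+o_P(1))$. Up to $o_P(1)$, the pivots of the interval and the ellipse are
$$
\frac{\nu^\top h^{-1}w}{(\nu^\top h^{-1}j_\delta h^{-1}\nu)^{1/2}}\qquad\text{and}\qquad w^\top j_\delta^{-1}w .
$$
In every subsequential limit, $h$ is positive definite, $w$ is conditionally $N(0,j)$, and $0\preceq j\preceq j_\delta$.

Conditionally, the first pivot is thus centered normal with variance at most one. The second is stochastically at most $\chi_2^2$. The portmanteau theorem proves part 1.

The random shift adds to $w$ a conditionally independent $N(0,j_\delta-j)$ vector in the limit. The pivots then have exactly the laws $N(0,1)$ and $\chi^2_2$, which proves part 2. $\square$

### B.2. Proof of Theorem 3.3

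Let $\mathcal G$ be the generator and $P_t=e^{t\mathcal G}$. We first show that
$$
|\mathbb E\,\mathcal Gg(X)|\le\eta\,\|g\|_\infty\qquad\text{for every }g. \tag{B.2}
$$
For random age, the expectation equals $(\mathbb Eg(X_t)-\mathbb Eg(X_0))/t$, so (B.2) holds.

For fixed age we use the following theorem [17]. For $p\ge2$, a reversible Markov semigroup extends to an analytic family of contractions on complex $L^p(\mu)$ in the sector
$$
|\arg z|<\arcsin\big(2\sqrt{p-1}/p\big).
$$
Cauchy's estimate on the largest disc about $t$ in this sector gives
$$
\|\mathcal GP_t\|_{p\to p}\le\frac{p}{2t\sqrt{p-1}} .
$$
Also $\|f\|_\infty\le e^{R/p}\|f\|_p$ for every $f$. Taking $p=R\ge2$ gives $\|\mathcal GP_tg\|_\infty\le2\sqrt R\,\|g\|_\infty/t$, which proves (B.2).

Now put $\epsilon=e^{-R}\le2^{-n}$, $\rho'=\rho+\epsilon\mu$ and $f=\rho'/\mu$. The oscillation of $\log f$ is at most $2R+1$. Since $\mu$ is reversible, (B.2) gives
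$$
\frac12\sum_{x\ne x'}\mu(x)\mathcal G(x,x')\big(f(x)-f(x')\big)\log\frac{f(x)}{f(x')}=-\mathbb E\,\mathcal G\log f\le(R+1)\eta .
$$
All summands are nonnegative. Keep only single flips, and lower their rates to the heat-bath rates.

Consider a pair $\{x,x^i\}$. Let $a$, $a'$ and $a_\mu$ be its masses under $\rho$, $\rho'$ and $\mu$. Let $\tau_i'$ be the conditional mean of $x_i$ on this pair under $\rho'$. The pair contributes
$$
a'(\tau_i'-b_i)(\operatorname{artanh}\tau_i'-\operatorname{artanh}b_i)\ge a'(\tau_i'-b_i)^2 .
$$
Since $a'=a+\epsilon a_\mu$ and $a'(\tau_i'-b_i)=a(\tau_i-b_i)$, this is at least $a(\tau_i-b_i)^2-4\epsilon a_\mu$. Summing over all pairs proves the bound on $D_2$.

In the monotone case the dynamics is attractive, so $P_t$ preserves monotone functions [20, Chapter III]. By reversibility, the density at time $t$ is $P_t$ applied to the initial density. Hence $\rho/\mu$ is monotone, and all the differences $\tau_i-b_i$ have the same sign.

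For both update rules, $\mathcal GM=\sum_ic_i(b_i-x_i)$, where $c_i\ge1$ does not depend on $x_i$. Therefore $D_1\le|\mathbb E\,\mathcal GM|\le n\eta$. $\square$

### B.3. Proof of Proposition 4.1

Let $\Omega=\{M<-n/2\}$, and let $\Omega'$ be the set of its configurations that can leave $\Omega$ by one flip. On $\Omega'$ we have $M=-n/2+O(1)$ and
$$
x^\top Ax\le\lambda n+(1-\lambda)M^2/n .
$$
Comparing with the weight of $-\mathbf 1$ gives, for some $c>0$,
$$
\frac{\mu(\Omega')}{\mu(\Omega)}\le\exp\Big(n\Big[\log2+B_0-\tfrac38\beta_0(1-\lambda)\Big]+O(1)\Big)\le e^{-2cn}.
$$
The stationary chain leaves $\Omega$ at mean rate at most $n\mu(\Omega')$. So the chain started from $\mu(\cdot\mid\Omega)$ leaves $\Omega$ by time $e^{cn}$ with probability at most $ne^{-cn}$. By attractiveness, the same bound holds from $-\mathbf 1$.

Finally, $Z_n(\beta,B)=Z_n(\beta,-B)$, so
$$
\mathbb P_{\beta,B}(x)=e^{2BM(x)}\,\mathbb P_{\beta,-B}(x).
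$$
For $x\in\Omega$ and $B\ge B_0/2$, the factor $e^{2BM(x)}$ is at most $e^{-B_0n/2}$. The prior is symmetric in $B$, and the claim follows. $\square$

### B.4. Proof of Proposition 4.2

First consider heat-bath dynamics on one block of odd size $k$, with all off-diagonal couplings equal to $1/k$. Norms and inner products are taken in $L^2$ of its Gibbs measure. Since $\beta_0>1$, the Curie–Weiss large deviation principle [21] gives, for some $c>0$,
$$
\mathbb E_\mu|M|\ge ck,\qquad\mu(|M|=1)\le e^{-ck}.
$$

The function $f=\operatorname{sign}M$ has Dirichlet form $O(ke^{-ck})$. Its projection onto the eigenvalues of $-\mathcal G$ above $e^{-ck/2}$ therefore has norm $o(1)$. Since $\langle M,f\rangle\ge ck$ and $\|M\|\le k$, the projection of $M$ onto the remaining eigenvalues has norm $\gtrsim k$.

The process $M(X_t)$ is itself a Markov chain on $k+1$ states, and $\mathbb E_\mu M=0$. So $M$ has at most $k$ spectral components, all with positive eigenvalue. One of them has eigenvalue $\lambda_k\le e^{-ck/2}$ and squared norm $\gtrsim k$.

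Put $t=1/\lambda_k$, and start the block from the decreasing density $1-M/k$. Then $\mathbb EM(X_\sigma)=-\langle M,P_\sigma M\rangle/k$, and hence
$$
\frac{d}{d\sigma}\mathbb EM(X_\sigma)\gtrsim\frac1t\qquad\text{for all }\sigma\le t. \tag{B.3}
$$

Now take $N=\lceil k^4t^2\rceil$ independent blocks, so that $n=Nk$. This is a monotone instance with
$$
I_n\asymp N,\qquad k\lesssim\log n,\qquad n/\sqrt{I_n}\asymp k^3t .
$$
Thus $t$ has the stated size and Assumption 2 holds. Also $t\gg n/I_n$, so Theorem 3.1 applies at random age $t$.

Given the observation time, $W_2(\theta_0)=-\mathcal GM$ is a sum of $N$ independent terms, each bounded by $2k$. By (B.3), its mean has absolute value $\gtrsim N/t\ge k^2\sqrt N$. By Chebyshev's inequality, $|W_2(\theta_0)|\gtrsim k^2\sqrt N$ with probability tending to one.

Since $W_2(\hat\theta)=0$ and $W_2$ is $O(n)$-Lipschitz in $\theta$, we obtain
$$
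\sqrt{I_n}\,\|\hat\theta-\theta_0\|\gtrsim k\to\infty .
$$
Theorem 3.1 transfers this to $\bar\theta$. By (B.1), the ellipse has diameter $O_P(I_n^{-1/2})$, so its coverage tends to zero. $\square$
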